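# Note on Steepest Descent Directions of L♮-convex Functions: Realization and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota's and Kolmogorov's algorithms see an L♮-convex function only through its steepest descent directions. This note studies how much these directions reveal. We show that every continuous, translation-invariant vector field with strict gross substitutability and a zero is imitated, on any finitely many boxes and up to rounding, by an L-convex function. The field need not be a gradient. It follows that two elementary conditions, one of them Shioura's lemma, characterize the finite systems of steepest descent directions up to a dilation by 5.

It also follows that a deterministic algorithm that sees only these directions, at points of its choice, needs $\Omega(n\log(1+K/n))$ calls to find a minimizer in $[0,K]^n$, $n\ge3$. This is tight up to a constant factor when $K=O(n)$, and when $K\ge n^{1+\delta}$ for a fixed $\delta>0$.

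## 1 Introduction

L♮-convex functions, due to Fujishige–Murota [5], can be minimized by steepest descent. Shioura [15] determined the number of iterations of Murota's algorithm [10] exactly, and proved that no implementation of Kolmogorov's algorithm [7] needs fewer. His analysis rests on one lemma, which locates a steepest descent direction relative to the minimizer.

We ask how far this analysis can be improved. Do the directions obey further laws? And how many directions can be saved by an algorithm that remembers all it has seen and jumps to arbitrary points? We approach both questions by constructing L-convex functions with prescribed directions.

### 1.1 L♮-convex Functions

Let $|V|=n\ge1$ and $N=\{0\}\cup V$. We write $\chi_X$ for the characteristic vector of $X$, $e_i$ for $\chi_{\{i\}}$, and $\mathbf 1$ for the all-one vector. A vector is *constant* if it is a multiple of $\mathbf 1$. The symbols $\max x$, $\arg\max x$, etc. refer to the components of $x$, and $\operatorname{sp}(x)=\max x-\min x$.

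All functions below are finite-valued and have minimizers. Such a function $\tilde g:\mathbf Z^N\to\mathbf R$ is *L-convex* if
$$\tilde g(x)+\tilde g(y)\ge\tilde g(x\wedge y)+\tilde g(x\vee y),\qquad \tilde g(x+\mathbf 1)=\tilde g(x)\qquad(x,y\in\mathbf Z^N).$$
A function $g:\mathbf Z^V\to\mathbf R$ is *L♮-convex* if $g(p)=\tilde g(0,p)$ for an L-convex $\tilde g$.

**Theorem 1** ([9]; see [15, Theorem 1]). *If $g$ is L♮-convex, $\max(p-q)>0$ and $Z=\arg\max(p-q)$, then $g(p)+g(q)\ge g(p-\chi_Z)+g(q+\chi_Z)$.*

### 1.2 Steepest Descent Directions

The *steepest descent direction* of $\tilde g$ at $q$ is the minimal minimizer of $X\mapsto\tilde g(q+\chi_X)$. For an L♮-convex $g$, Murota's algorithm repeats the following step.

**Step S1 at $p$.** Return the minimal minimizer $X^+$ of $g(p+\chi_X)$ and the maximal minimizer $X^-$ of $g(p-\chi_X)$. Report whether $g(p+\chi_{X^+})\le g(p-\chi_{X^-})$.

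It then moves to the better of the two points. Kolmogorov's algorithm may use any minimizers and either improving move.

The iteration bounds of [7, 8, 15] were extended to arbitrary tie-breaking [11] and to semi-strictly quasi L♮-convex functions [12], and were applied to auctions [13]. The lower bounds in this line of work count the unit moves needed to reach a minimizer, so they do not apply to algorithms that jump. Lower bounds that allow jumps are known in other settings: $\Omega(n\log(1/\varepsilon))$ for general convex functions [14], and $\Omega(n)$ subgradients for submodular set functions [2].

### 1.3 Results

We call a continuous map $r:\mathbf R^N\to\mathbf R^N$ a *field* if

**(F1)** $r(x+t\mathbf 1)=r(x)$ for all $x$ and $t$;

**(F2)** $r_i(x)>r_i(y)$ whenever $x-y$ is not constant and $i\in\arg\max(x-y)$.

Under (F1), condition (F2) says that $r_i$ is strictly decreasing in $x_j$ for every $j\ne i$. This is strict gross substitutability. An example is $r(x)=x-Px$ for any positive stochastic matrix $P$, symmetric or not.

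An *equilibrium* of $r$ in a real box $[l,u]$ is a point $z$ of the box such that
$$r_i(z)>0\ \Rightarrow\ z_i=l_i,\qquad r_i(z)<0\ \Rightarrow\ z_i=u_i .$$
Equilibria exist by Brouwer's theorem, applied to the projection of $z-r(z)$ onto the box. For an integer box $B=[l,u]\cap\mathbf Z^N$, let $\hat B$ be the real box $[l-\frac12\mathbf 1,\,u+\frac12\mathbf 1]$.

**Theorem 2.** *Let $r$ be a field with $r(a)=0$, and let $\mathcal B$ be a finite family of integer boxes. There is an L-convex function $\tilde g:\mathbf Z^N\to\mathbf Z$ with the following properties.*

(i) *For each $B\in\mathcal B$, every minimizer of $\tilde g$ over $B$ is within $\ell_\infty$-distance $1/2$ of an equilibrium of $r$ in $\hat B$.*

(ii) *Every global minimizer $x$ satisfies $\operatorname{sp}(x-a)\le1$. If $a$ is integral, it is a global minimizer.*

The first consequence is a converse to Shioura's lemma, which is condition (C1) below. It is an interpolation theorem in the spirit of Afriat [1].

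**Theorem 3.** *Let $a,q^1,\dots,q^m\in\mathbf Z^N$, with no $q^j-a$ constant, and let $X^1,\dots,X^m\subseteq N$. Consider the conditions*

**(C1)** $\arg\max(a-q^j)\subseteq X^j$ *and* $\arg\min(a-q^j)\cap X^j=\emptyset$ *for all $j$;*

**(C2)** $\arg\max(q^j-q^k)\cap X^j\subseteq X^k$ *for all $j,k$.*

(i) *If an L-convex function with minimizer set $a+\mathbf Z\mathbf 1$ has steepest descent direction $X^j$ at $q^j$ for all $j$, then* (C1) *and* (C2) *hold.*

(ii) *If* (C1) *and* (C2) *hold, then some L-convex function with minimizer set $5a+\mathbf Z\mathbf 1$ has steepest descent direction $X^j$ at $5q^j$ for all $j$.*

Thus every scale-invariant law for finitely many directions of such functions follows from (C1) and (C2).

For the second consequence, consider the L♮-convex functions $g:\mathbf Z^V\to\mathbf R$ with $\emptyset\ne\arg\min g\subseteq[0,K]^V$. Let $Q(n,K)$ be the least worst-case number of calls to Step S1 with which a deterministic algorithm finds a minimizer. The algorithm may call S1 anywhere and compute without limit, but it has no other access to $g$.

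**Theorem 4.** *There is an absolute constant $c>0$ such that, for all integers $n\ge3$ and $K\ge1$,*
$$c\,n\log_2(1+K/n)\ \le\ Q(n,K)\ \le\ \min\{K,\ n\log_2(K+1)+2\}.$$

Hence $Q=\Theta(K)$ for $K=O(n)$, where jumping improves the worst case of steepest descent by at most a constant factor. For $K\ge n^{1+\delta}$ with $\delta>0$ fixed, $Q=\Theta(n\log K)$. In that range an answer of about $2n$ bits is worth only $O(1)$ bits.

The two bounds do not match when $K/n\to\infty$ and $K=n^{1+o(1)}$. The lower bound does not cover randomized algorithms, function values, or the long steps of scaling algorithms. The upper bound counts calls only, and adapts the halving method of Chen–Li–Yannakakis [4].

## 2 Construction of L-convex Functions

In this section we prove Theorem 2. We place cubes of growing radius around each lattice point, and use the ranks of their equilibria as the digits of the function value. Exponential weights are a familiar way to turn ordinal data into supermodular functions (cf. [3]). Here the work lies in choosing the digits.

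Put $L=a+\mathbf R\mathbf 1$. By (F2), every $z\notin L$ satisfies
$$r_i(z)>0\quad(i\in\arg\max(z-a)),\qquad r_i(z)<0\quad(i\in\arg\min(z-a)).\tag{1}$$

### 2.1 Properties of Equilibria

**Lemma 5.** *Let $z,z'$ be equilibria in $[l,u]$ and $[l',u']$, respectively, and put $c=\max\{\max(l-l'),\max(u-u')\}$.*

(i) *If $z$ and $z'$ are not both in $L$, then $\max(z-z')\le c$.*

(ii) *If $r_i(z')>0$ and $l_i-l'_i=c$, then $r_i(z)>0$. If $r_i(z)<0$ and $u_i-u_i'=c$, then $r_i(z')<0$.*

*Proof.* (i) There is $i\in\arg\max(z-z')$ with $r_i(z)>0$ or $r_i(z')<0$. This follows from (F2) if $z-z'$ is not constant, and from (1) otherwise. In the first case $z_i-z_i'\le l_i-l_i'$, and in the second $z_i-z'_i\le u_i-u_i'$.

(ii) Under either hypothesis, (i) applies and $z_i-z_i'\ge c$. So $i\in\arg\max(z-z')$, which gives $r_i(z)\ge r_i(z')$. □

By (i), the equilibria in a box that meets $L$ are exactly its points on $L$, and any other box has a unique equilibrium. So each box determines a class in $\mathbf R^N/\mathbf R\mathbf 1$, which we call its *state*.

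For distinct classes $s,s'$, write $s\prec s'$ if they have representatives $z,z'$ such that $z$ is an equilibrium in a box containing $z'$. In that case
$$r_i(z)\,(z_i'-z_i)\ge0\qquad(i\in N).\tag{2}$$

**Lemma 6.** *The relation $\prec$ has no cycle, and no class $s$ satisfies $s\prec L$.*

*Proof.* If $z\notin L$, then (1) and (2) give
$$\max(z'-a)\ge\max(z-a),\qquad\min(z'-a)\le\min(z-a).\tag{3}$$
Hence $z'\notin L$, which proves the second claim.

A cycle lifts to points $z^0,\dots,z^m=z^0+t\mathbf 1$ outside $L$, with (2) for each consecutive pair. By (3), $t=0$. Let $b$ be an equilibrium in the smallest box containing these points.

Suppose that $\max_{k,i}(z^k_i-b_i)$ is positive and is attained at $(k,i)$. Then $b_i$ is below its upper bound, so $r_i(b)\ge0$. If $z^k-b$ were constant, this would hold for every $i$, and (1) would put $b$ and $z^k$ in $L$. So (F2) applies and gives $r_i(z^k)>0$. By (2), the maximum is also attained at $(k+1,i)$.

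Going around the cycle, we find that $z_i^k$ does not depend on $k$. The choice of the box then forces $b_i=z^k_i$, a contradiction. Thus $z^k\le b$ for all $k$, and symmetrically $z^k\ge b$. This is impossible, since consecutive classes are distinct. □

### 2.2 Edges of the Lattice

For $x\in\mathbf R^N$ and $\lambda\ge1/2$, put $W_\lambda(x)=[x-\lambda\mathbf 1,x+\lambda\mathbf 1]$. Let $s_\lambda(x)$ be the state of this box, and let $r^\lambda(x)$ be the value of $r$ on that state.

When boxes converge, any limit of their equilibria is an equilibrium in the limit box. Hence $r^\lambda(x)$ is continuous in $\lambda$. It vanishes exactly when $2\lambda\ge\operatorname{sp}(x-a)$.

An *edge* is a pair $f=(x,y)$ with $y=x+e_i$. It is *positive at $\lambda$* if $r_i^\lambda(y)>0$, and *negative at $\lambda$* if $r^\lambda_i(x)<0$.

**Lemma 7.** *An edge $(x,y)$ is not both positive and negative at $\lambda$. If it is positive, then $s_\lambda(x)\prec s_\lambda(y)$. If it is negative, then $s_\lambda(y)\prec s_\lambda(x)$. Otherwise $s_\lambda(x)=s_\lambda(y)$.*

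*Proof.* Since $\lambda\ge1/2$, the union $U=W_\lambda(x)\cup W_\lambda(y)$ is a box. Take an equilibrium in $U$. If it lies in $W_\lambda(x)$, it is an equilibrium there with $r_i\ge0$, so the edge is not negative. If it lies in $W_\lambda(y)$, the edge is likewise not positive.

Let $z,z'$ be equilibria in $W_\lambda(x)$ and $W_\lambda(y)$. If the edge is not negative, then $z$ is an equilibrium in $U$. If it is not positive, then $z'$ is one.

It remains to show that the two states differ for a positive edge, the negative case being symmetric. Suppose that $z'-z$ is constant. Then $r_i(z)=r_i(z')>0$ gives $z'_i-z_i=1$. By (1), some $j\ne i$ has $r_j(z)=r_j(z')<0$. This gives $z_j'-z_j=0$, a contradiction. □

By Lemma 5 (ii), an edge that is positive (negative) at $\lambda$ remains so when $\lambda$ decreases. We can therefore define
$$\sigma(f)=\begin{cases}\ \ \tau&\text{if $f$ is positive exactly for }\lambda\in[\tfrac12,\tau),\ \tau>\tfrac12,\\ -\tau&\text{if $f$ is negative exactly for }\lambda\in[\tfrac12,\tau),\ \tau>\tfrac12,\\ \ \ 0&\text{if $f$ is never positive or negative.}\end{cases}$$
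Lemma 5 (ii) with $c=0$ also shows that, for an edge $f$ in direction $i$,
$$\sigma(f+e_j)\le\sigma(f)\qquad(j\ne i).\tag{4}$$
To control equality in (4), we shift the lattice slightly.

**Lemma 8.** *For almost every $\theta\in\mathbf R^N$, each $w\in\mathbf Z^N+\theta$ has the following properties.*

(i) *The components of $w-a$ are distinct.*

(ii) *If $\lambda\ge1/2$ and $z\notin L$ is an equilibrium in $W_\lambda(w)$, then at most one index $i$ satisfies both $r_i(z)=0$ and $|z_i-w_i|=\lambda$.*

*Proof.* It suffices to show that the points $w\in\mathbf R^N$ violating (i) or (ii) form a null set. This is clear for (i).

For (ii), fix $i\ne j$ and signs $\varepsilon_i,\varepsilon_j\in\{1,-1\}$. Let $E$ be the set of $w$ for which some $\lambda\ge1/2$ and some equilibrium $z\notin L$ in $W_\lambda(w)$ satisfy
$$r_i(z)=r_j(z)=0,\qquad z_i=w_i-\varepsilon_i\lambda,\qquad z_j=w_j-\varepsilon_j\lambda .$$
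The set $E$ is a projection of a $\sigma$-compact set, so it is measurable. By Fubini's theorem, it suffices to show that each line parallel to $e_j$ meets $E$ at most once.

Let $w,w'\in E$ agree outside $j$, with witnesses $(\lambda,z)$ and $(\lambda',z')$. We may assume $h=\lambda'-\lambda\ge0$. Put $d=z-z'$, so that $|d_i|=h$.

Suppose that $d$ is not constant. Each $k\in\arg\max d$ has $r_k(z)>r_k(z')$, so $k\ne i,j$. Moreover $r_k(z)>0$ or $r_k(z')<0$, and either gives $d_k\le h$. Symmetrically, each $k\in\arg\min d$ has $k\ne i,j$ and $d_k\ge-h$. But then $|d_i|=h$ puts $i$ in one of these two sets, a contradiction.

Hence $d$ is constant and $r(z)=r(z')$. By (1), this vector has a positive and a negative component, both outside $\{i,j\}$. At these components $d$ equals $h$ and $-h$. So $h=0$ and $d=0$, which gives $w_j=w_j'$. □

**Lemma 9.** *Let $\theta$ be as in Lemma 8, let $x\in\mathbf Z^N+\theta$, and let $i\neq j$. Put $f=(x,x+e_i)$ and $f'=(x,x+e_j)$. Then the conditions $\sigma(f+e_j)=\sigma(f)\ne0$ and $\sigma(f'+e_i)=\sigma(f')\ne0$ cannot both hold.*

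*Proof.* Suppose they do. Write $\sigma(f)=\varepsilon_i\tau$ and $\sigma(f')=\varepsilon_j\tau'$ with signs $\varepsilon_i,\varepsilon_j$. We may assume $1/2<\tau\le\tau'$.

Let $w$ be the corner of the square at which, for $k=i,j$, the $k$-th component is the larger one exactly when $\varepsilon_k=1$. Put $w'=w-\varepsilon_je_j$. For $1/2\le\lambda<\tau$ we have
$$\varepsilon_ir_i^\lambda(w)>0,\qquad\varepsilon_ir_i^\lambda(w')>0,\qquad\varepsilon_jr_j^\lambda(w)>0.$$
Let $\lambda\uparrow\tau$ along a sequence on which the equilibria converge. We obtain equilibria $z$ in $W_\tau(w)$ and $z'$ in $W_\tau(w')$ with
$$z_i=z_i'=w_i-\varepsilon_i\tau,\qquad z_j=w_j-\varepsilon_j\tau,\qquad r_i(z)=r_i(z')=0.$$
Lemma 5 (i), applied before taking the limit, gives $\varepsilon_j(z-z')\ge0$. If $z\ne z'$, then $z-z'$ is not constant and has an extreme component at $i$, contrary to (F2). So $z=z'$. Since $|z_j-w'_j|=|1-\tau|<\tau$, it follows that $r_j(z)=0$. By Lemma 8 (ii), $z\in L$.

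As $r^\lambda(w')\ne0$ for $\lambda<\tau$, we have $\operatorname{sp}(w'-z)\ge2\tau$. Since $z\in W_\tau(w')$, some $k$ has $w'_k-z_k=\varepsilon_j\tau$, and necessarily $k\ne j$. Then $w_k-z_k=w_j-z_j$, contrary to Lemma 8 (i). □

### 2.3 Proof of Theorem 2

Put $D_R=\{x\in\mathbf Z^N\mid\operatorname{sp}(x)\le R\}$. This is a sublattice of $\mathbf Z^N$, and it is finite modulo $\mathbf 1$. Choose $R\ge\operatorname{sp}(a)+2$ so that $D_R$ contains every box of $\mathcal B$. Take a small $\theta$ as in Lemma 8.

**[Definition of the function]** Let $1/2=\lambda_0<\lambda_1<\dots<\lambda_t$ include all nonzero values $|\sigma(f)|$ for edges with both ends in $D_{2R}+\theta$. Consider the finite set consisting of $L$ and the states $s_{\lambda_k}(x+\theta)$ with $x\in D_{2R}$. By Lemma 6, it has an injective numbering $H$ with values in $\{0,\dots,M-1\}$, for some $M\ge2$, such that $H(L)=0$ and $s\prec s'$ implies $H(s)<H(s')$. Define
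$$G(x)=\sum_{k=0}^tM^k\,H\bigl(s_{\lambda_k}(x+\theta)\bigr)\qquad(x\in D_{2R}).$$
Then $G(x+\mathbf 1)=G(x)$.

For an edge $f=(x+\theta,y+\theta)$, put $\Delta(f)=G(y)-G(x)$. Suppose $\sigma(f)=\pm\lambda_k$. By Lemma 7, the digits $0,\dots,k-1$ all change with sign $\pm$, and the other digits do not change. Hence $M^{k-1}\le\pm\Delta(f)<M^k$. Therefore
$$\sigma(f)=0\ \Rightarrow\ \Delta(f)=0,\qquad\sigma(f)<\sigma(f')\ \Rightarrow\ \Delta(f)<\Delta(f'),\tag{5}$$
and $\Delta(f)$ has the sign of $\sigma(f)$.

**[Proof of L-convexity]** Take a unit square in $D_{2R}+\theta$, with $f,f'$ as in Lemma 9. We show that
$$\Delta(f+e_j)-\Delta(f)=\Delta(f'+e_i)-\Delta(f')$$
is nonpositive. By (4) and Lemma 9, on one of the two pairs of parallel edges, $\sigma$ either decreases strictly or is zero on both edges. The claim follows from (5).

Thus $G$ is submodular on every integer box contained in $D_{2R}$. If $x,y\in D_R$ are incomparable, all their components lie in one interval of length $2R$. The integer box between $x\wedge y$ and $x\vee y$ then lies in $D_{2R}$. So $G$ is submodular on $D_R$.

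For an integer $C>\max G$, put
$$\tilde g(x)=\min_{y\in D_R}\{G(y)+C\|x-y\|_1\}\qquad(x\in\mathbf Z^N).$$
The expression in braces is submodular in $(x,y)$, and partial minimization preserves submodularity. Also $\tilde g(x+\mathbf 1)=\tilde g(x)$. So $\tilde g$ is L-convex. It equals $G$ on $D_R$ and is positive elsewhere.

**[Proof of (i)]** Let $x$ minimize $\tilde g$ over $B=[l,u]\cap\mathbf Z^N\in\mathcal B$, and let $z$ be an equilibrium in $W_{1/2}(x+\theta)$. If $x_i<u_i$, the edge leaving $x+\theta$ in direction $i$ has $\Delta\ge0$, so $r_i(z)\ge0$. Similarly, $x_i>l_i$ implies $r_i(z)\le0$. Hence $z$ is an equilibrium in $\hat B+\theta$.

Suppose a pair $(B,x)$ admits an equilibrium of $\hat B+\theta$ inside $W_{1/2}(x+\theta)$ for arbitrarily small $\theta$. Passing to the limit gives an equilibrium of $\hat B$ inside $W_{1/2}(x)$. There are finitely many pairs $(B,x)$, so (i) holds once $\theta$ is small enough.

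**[Proof of (ii)]** We have $\tilde g\ge0$. Equality holds exactly for the $x\in D_R$ such that $W_{1/2}(x+\theta)$ meets $L$, that is, $\operatorname{sp}(x+\theta-a)\le1$. A lattice point nearest to $a-\theta$ satisfies this inequality. For small $\theta$, the inequality implies $\operatorname{sp}(x-a)\le1$, since $D_R$ is finite modulo $\mathbf 1$. It also holds at $x=a$ when $a$ is integral. □

## 3 Analysis of Prescribed Directions

### 3.1 Interpolation by Fields

Call a finite list of pairs $(z^j,y^j)\in\mathbf R^N\times\mathbf R^N$ *compatible* if the following holds for all $j,k$:

- if $z^j-z^k$ is constant, then $y^j=y^k$;
- otherwise, $y_i^j>y_i^k$ for all $i\in\arg\max(z^j-z^k)$.

Values of a field form a compatible list. The converse follows from a McShane-type extension formula. We use the field $\varphi_i(x)=x_i-\frac1{|N|}\sum_hx_h$.

**Lemma 10.** *For every compatible list there is a field $r$ with $r(z^j)=y^j$ for all $j$.*

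*Proof.* For small $\eta>0$, the list with values $\bar y^j=y^j-\eta\varphi(z^j)$ is still compatible. Put
$$r_i(x)=\eta\varphi_i(x)+\max_j\Bigl\{\bar y^j_i-C\bigl(\max(x-z^j)-(x_i-z_i^j)\bigr)\Bigr\}.$$
Each term in braces is invariant along $\mathbf 1$ and nonincreasing in $x_h$ for $h\ne i$. So $r$ is a field.

At $x=z^k$, the $k$-th term equals $\bar y_i^k$, and the $j$-th term is at most $\bar y^k_i$. The latter follows from compatibility if $i\in\arg\max(z^k-z^j)$, and holds for large $C$ otherwise. □

### 3.2 Proof of Theorem 3

**[Proof of (i)]** Let $q^*$ be the smallest minimizer with $q^*\ge q^j$. By [15, Lemma 6], the direction at $q^j$ contains $\arg\max(q^*-q^j)$ and avoids the zero components of $q^*-q^j$. This is (C1).

For (C2), translate $q^j$ along $\mathbf 1$ so that $\max(q^j-q^k)=0$. Put $x=q^j+\chi_{X^j}$ and $x'=q^k+\chi_{X^k}$. Then $x\vee x'\in[q^k,q^k+\mathbf 1]$, so $\tilde g(x\vee x')\ge\tilde g(x')$. Submodularity gives $\tilde g(x\wedge x')\le\tilde g(x)$. Since $x\wedge x'\in[q^j,q^j+\mathbf 1]$ and $X^j$ is minimal, we get $x\le x'$. This implies (C2).

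**[Proof of (ii)]** Let $B^j$ be the integer box between $5q^j$ and $5q^j+\mathbf 1$. For small $\eta>0$, put
$$z^j=5q^j+2\chi_{X^j}-\tfrac12\mathbf 1,\qquad y^j=\mathbf 1-2\chi_{X^j}+\eta\varphi(z^j-5a).$$
We check that these pairs, together with $(5a,0)$, are compatible.

If $q^j-q^k$ is constant, (C2) gives $X^j=X^k$, so $z^j-z^k$ is constant and $y^j=y^k$. Otherwise, each component of $z^j-z^k$ differs from that of $5(q^j-q^k)$ by at most 2. Hence $\arg\max(z^j-z^k)\subseteq\arg\max(q^j-q^k)$. On this set $\chi_{X^j}\le\chi_{X^k}$ by (C2), and the term $\eta\varphi$ makes $y^j_i>y_i^k$ strict. In the same way, (C1) gives $y^j_i<0$ on $\arg\max(5a-z^j)$ and $y_i^j>0$ on $\arg\min(5a-z^j)$.

Take a field from Lemma 10. Then $z^j$ is its unique equilibrium in $\hat B^j$. By Theorem 2, some L-convex $\tilde g$ has $5q^j+\chi_{X^j}$ as its unique minimizer over $B^j$ for every $j$, and has $5a$ as a global minimizer. Now add a small positive multiple of the L-convex function $\operatorname{sp}(x-5a)$. This preserves the minimizers over the boxes and makes the global minimizer set equal to $5a+\mathbf Z\mathbf 1$. □

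Some dilation is necessary in (ii). For $N=\{0,1,2,3\}$, the data
$$a=(0,5,5,10),\qquad q^1=0,\ X^1=\{1,3\},\qquad q^2=e_1,\ X^2=\{2,3\}$$
satisfy (C1) and (C2). However, the direction at $q^1$ forces $\tilde g(\chi_{\{1,3\}})\le\tilde g(\chi_{\{1,2,3\}})$, so $X^2$ cannot be the minimal minimizer at $q^2$.

## 4 Analysis of the Number of Calls

### 4.1 Lower Bound

A *box query* specifies $l,u\in\mathbf Z^N$ with $u-l\in\{0,1\}^N$. It returns all minimizers of $\tilde g$ over the integer box $[l,u]$. Step S1 at $p$ is determined by the three box queries
$$[(0,p),(0,p+\mathbf 1)],\qquad[(0,p-\mathbf 1),(0,p)],\qquad[(0,p),(1,p+\mathbf 1)].$$
In the proof below, every queried box has a unique minimizer. So the bound holds under any tie-breaking rule, and covers Kolmogorov's step as well.

**Proposition 11.** *Let $3\le m\le n$ and $\gamma=(K-1)/(250m)>1$. No deterministic algorithm making at most $(m/50)\log_2\gamma$ box queries finds a minimizer of every L♮-convex $g$ with $\emptyset\ne\arg\min g\subseteq[0,K]^V$.*

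*Proof.* Put $\kappa=K-1$. We describe an adversary. It keeps a nonempty set $A\subseteq\{0\}\times\{1,\dots,\kappa\}^V$ of *candidates* and a list $\mathcal D$ of pairs, with two invariants:

(a) $\mathcal D\cup\{(a,0)\}$ is compatible for every $a\in A$.

(b) Each $(z,y)\in\mathcal D$ has $y\ne0$, and $z_i\in\mathbf Z+\frac12$ holds exactly when $y_i\ne0$.

It also keeps a set $F\subseteq V$ of *free* indices and integer intervals $I_i$ for $i\in F$. All candidates agree outside $F$ and satisfy $a_i\in I_i$ on $F$. Define the *weight*
$$\omega=\prod_{i\in F}\kappa\exp\bigl(|I_i|/\kappa-1\bigr).$$
Since $e^{x-1}\ge x$, the *density* $|A|/\omega$ is at most 1.

Initially $\mathcal D$ is empty, $|F|=m$, and $I_i=\{1,\dots,\kappa\}$. The set $A$ consists of all $\kappa^m$ vectors whose components on $V\setminus F$ equal 1. The initial density is 1. We shall verify at the end that $|F|\ge3$ throughout.

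Let $B=[l,u]$ be the current query. Call $a\in A$ *crowded* if, among the numbers $a_i-l_i$ with $i\in F$, the two largest or the two smallest differ by at most 2.

**[Removing crowded candidates]** Suppose at least half of the candidates are crowded. We fix two indices and thereby increase the density. This bookkeeping resembles density restoration in lifting theorems [6].

Classify the candidates crowded at the top by $(t,i,j,d)$. Here $a_j-l_j=t$ is the second largest number, $a_i-l_i=t+d$ is the largest, $i\ne j$, and $d\in\{0,1,2\}$. Within a class we may remove $i,j$ from $F$, and delete from each remaining $I_h$ the values above $l_h+t$. Put
$$n_t=|\{h\in F\mid l_h+t\in I_h\}|,\qquad C_t=\sum_{t'>t}n_{t'}.$$
The sum of the interval sizes drops by at least $C_t$. So the weight of the class is at most $(e/\kappa)^2e^{-C_t/\kappa}\omega$.

For each $t$ there are at most $3mn_t$ classes. Since $n_t\le m\le\kappa$,
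$$\sum_tn_te^{-C_t/\kappa}\le e\sum_t\int_{C_t}^{C_t+n_t}e^{-s/\kappa}\,ds\le e\kappa.$$
Candidates crowded at the bottom are treated symmetrically. All classes together have weight at most $6e^3m\omega/\kappa<125m\omega/\kappa$, and they cover at least $|A|/2$ candidates. Hence some class has density at least $\gamma|A|/\omega$.

Replace $A$ by this class, updating $F$ and the intervals. We call this a *restriction*. Repeat until fewer than half of the candidates are crowded.

**[Choosing the surviving candidates]** Put
$$P^+(a)=\{i\in N\mid a_i-l_i\ge\max(a-l)-2\},\qquad P^-(a)=\{i\in N\mid a_i-l_i\le\min(a-l)+2\}.$$
Every $z\in\hat B$ has $\operatorname{sp}(z-l)\le2$. Therefore
$$\arg\max(a-z)\subseteq P^+(a),\qquad\arg\min(a-z)\subseteq P^-(a)\qquad(z\in\hat B).\tag{6}$$

Partition $N$ into groups. Each free index forms its own group. The other indices are grouped by the value of $a_i-l_i$, which does not depend on $a\in A$.

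Let $a$ be a candidate that is not crowded. Since $|F|\ge3$, we have $\operatorname{sp}(a-l)\ge6$, so $P^+(a)$ and $P^-(a)$ are disjoint. Each is a union of at most one free group and at most three other groups.

Form $S\subseteq N$ by including each group independently with probability $1/2$. Then
$$P^+(a)\subseteq S,\qquad P^-(a)\cap S=\emptyset\tag{7}$$
holds with probability at least $2^{-8}$. We can thus fix $S$ so that the set $A'$ of candidates satisfying (7) has $|A'|\ge2^{-9}|A|$.

**[Answering the query]** For each $a\in A$, let $r^a$ be a field interpolating $\mathcal D\cup\{(a,0)\}$, as in Lemma 10. Define
$$r_i=\min_{a\in A}r_i^a\quad(i\in S),\qquad r_i=\max_{a\in A}r^a_i\quad(i\notin S).$$
This is a field interpolating $\mathcal D$. Let $z$ be an equilibrium of $r$ in $\hat B$, and put $y=r(z)$. Then $\mathcal D\cup\{(z,y)\}$ is compatible.

Let $a\in A'$. By (6) and (7), $a-z$ is not constant, and (F2) gives
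$$y_i\le r^a_i(z)<0\quad(i\in\arg\max(a-z)),\qquad y_i\ge r_i^a(z)>0\quad(i\in\arg\min(a-z)).$$
So $(z,y)$ is compatible with $(a,0)$, and $y\ne0$.

We next secure (b). The components of $z$ with $y_i\ne0$ are at a bound of $\hat B$, so they are half-integers. There are two cases.

- Suppose $z-z'$ is constant for some $(z',y')\in\mathcal D$. Then $y=y'$, and a component with $y_i\ne0$ shows that the constant is an integer. So (b) already holds.
- Otherwise, move the components with $y_i=0$ slightly, staying in $\hat B$, so that none is a half-integer. Keep $y$ unchanged. A small move keeps the relevant differences nonconstant and can only shrink their sets of extreme components. So compatibility is preserved.

Add $(z,y)$ to $\mathcal D$ and replace $A$ by $A'$. Answer with the point of $B$ within distance $1/2$ of $z$, which is unique by (b).

**[Consistency]** At any time, take $a\in A$ and a field interpolating $\mathcal D\cup\{(a,0)\}$. Each recorded $z$ is an equilibrium in its box $\hat B$. It is the only one, since $y\ne0$. Theorem 2 gives an L-convex $\tilde g$ that agrees with all answers so far. Since $a_0=0$, every minimizer of $g(p)=\tilde g(0,p)$ is within $\ell_\infty$-distance 1 of $(a_i)_{i\in V}$. In particular, it lies in $[0,K]^V$.

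**[Counting]** After at most $(m/50)\log_2\gamma$ answers and $\nu$ restrictions, the density is at least $\gamma^{\nu-9m/50}$. Hence $\nu\le9m/50$ and $|F|=m-2\nu\ge0.64m$. This gives $|F|\ge3$ at every stage, because $\nu=0$ when $m\le5$.

Since $\omega\ge(\kappa/e)^{|F|}$ and $\kappa/(3e)>\gamma$, we have at the end
$$|A|\ge\gamma^{-0.18m}(\kappa/e)^{|F|}>3^{|F|}.$$
So some candidate differs by at least 2 from the output of the algorithm in a component of $V$. The output is not a minimizer of the corresponding function. □

For $K\ge1501$, take $m=\min\{n,\lfloor(K-1)/500\rfloor\}$. Then $m\ge3$, $\gamma\ge2$, and $Q(n,K)>(m/150)\log_2\gamma$. If $m=n$, this is $\Omega(n\log(1+K/n))$. If $m<n$, it is $\Omega(K)$, which suffices because $n\ln(1+K/n)\le K$. For $K\le1500$, the bound $Q(n,K)\ge1$ suffices. This proves the lower bound in Theorem 4.

### 4.2 Upper Bound

Let $p^*$ be the minimal minimizer of $g$. The following is a variant of [15, Lemma 10].

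**Lemma 12.** *In Step* S1 *at $p$, the following hold.*

(i) *If $\max(p^*-p)\ge1$, then $\arg\max(p^*-p)\subseteq X^+$.*

(ii) *If $\max(p-p^*)\ge0$, then $\arg\max(p-p^*)\cap X^+=\emptyset$.*

*Proof.* Put $p'=p+\chi_{X^+}$.

(i) Suppose $Z=\arg\max(p^*-p)\setminus X^+$ is nonempty. Then $Z=\arg\max(p^*-p')$. Theorem 1 and $g(p'+\chi_Z)\ge g(p')$ give $g(p^*-\chi_Z)\le g(p^*)$. This contradicts the minimality of $p^*$.

(ii) Suppose $Z=\arg\max(p-p^*)\cap X^+$ is nonempty. Then $Z=\arg\max(p'-p^*)$. Theorem 1 and $g(p^*+\chi_Z)\ge g(p^*)$ give $g(p'-\chi_Z)\le g(p')$. This contradicts the minimality of $X^+$. □

By Lemma 12, the updates $p:=p+\chi_{X^+}$ lead from $0$ to $p^*$ within $K$ calls, which is the known bound. The next proposition completes the proof of Theorem 4. Its query points are balanced points in the sense of [4].

**Proposition 13.** $Q(n,K)\le n\log_2(K+1)+2$.

*Proof.* Keep a set $A$ containing $p^*$, initially $\{0,\dots,K\}^V$. Choose $q\in\mathbf R^V$ minimizing $\sum_{a\in A}\|a-q\|_\infty$. Call S1 at $p=\lfloor q\rfloor$, and put $d=2\chi_{X^+}-\mathbf 1$. Delete from $A$ every $a\ne q$ such that $d_i(q_i-a_i)=\|a-q\|_\infty$ for some $i$.

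The point $p^*$ is not deleted. Indeed, if $p^*_i-q_i=\|p^*-q\|_\infty>0$, then $i$ maximizes $p^*-p=\lceil p^*-q\rceil$ with a positive value, and Lemma 12 (i) gives $d_i=1$. If $q_i-p^*_i=\|p^*-q\|_\infty>0$, then $i$ maximizes $p-p^*=\lfloor q-p^*\rfloor$ with a nonnegative value, and Lemma 12 (ii) gives $d_i=-1$.

Now move $q$ in direction $d$. The one-sided derivative of $\|a-q\|_\infty$ is $+1$ if $a$ is deleted or $a=q$, and is $-1$ otherwise. By the choice of $q$, these derivatives have a nonnegative sum. So at most $|A|/2$ points other than $q$ remain, and each call at least halves $|A|-2$.

After $\lceil n\log_2(K+1)\rceil$ calls, we have $|A|\le2$. If two points remain, one more call, with $q$ their midpoint, identifies $p^*$. □
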